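# The Price of the Comparator in Bellman-consistent Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman-consistent pessimism (Xie et al., 2021) comes with two guarantees. One measures coverage through the Bellman operator of the comparator alone, with coefficient $C$, and pays for a policy class. The other needs no explicit policy class, but uses a coefficient $\bar C\ge C$ that also involves the operators of other policies. We show that no algorithm has the advantages of both. For every class of classifiers of VC dimension $D$, we construct linear MDPs of dimension $d=O(D)$ on which the minimax regret is, up to logarithmic factors,

$$\frac{V_{\max}}{1-\gamma}\sqrt{\frac{\min\{CD,\ \bar Cd\}}{n}} .$$

The features and rewards are known, and the value class is Bellman complete for every policy. In particular, competing with all policies that have $C=O(1)$ takes $\Omega(|\mathcal S|/(\epsilon^2\log|\mathcal S|))$ samples in dimension seven. With two candidate feature maps, the policy class must be paid for even when the comparator is optimal. Finally, if learning parity with noise is hard, no polynomial-time algorithm attains the first guarantee.

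## 1 Introduction

A pessimistic offline learner promises to compete with any policy that its data cover, so the strength of the promise depends on how coverage is measured. Xie et al. (2021) proposed to compare the Bellman errors of a value class $\mathcal F$ under the comparator's distribution and under the data distribution. This measure credits the generalization provided by $\mathcal F$, and it can be finite when density ratios are not.

A Bellman error, however, is defined relative to a policy. The information-theoretic result of Xie et al. (their Theorem 3.1) uses only the comparator's operator, and its bound grows with $\log|\Pi|$ for a class $\Pi$ containing the comparator. Their practical algorithm, PSPI (Theorem 4.1), builds its policies from $\mathcal F$ and needs errors to transfer for the operators of its iterates. They describe the dependence of coverage on the operator as "relatively secondary."

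This suggests that a better algorithm could keep the first coefficient and drop the policy class. Linear MDPs look like the easiest case. There $\mathcal F$ contains every $Q^\pi$ and is closed under every Bellman operator, and actor-critic methods attain the $n^{-1/2}$ rate under feature coverage with no external policy class (Zanette et al., 2021).

Existing lower bounds do not decide the question. Those of Zanette et al. (2021), Li et al. (2022) and Nguyen-Tang and Arora (2024) scale with the complexity of the value class. Xi and Xie (2026) settle the dependence on the horizon under completeness. Foster et al. (2022) and Liu et al. (2026) obtain bounds that grow with the number of states, but the former work without completeness and the latter assume it only for the optimality operator.

We show that the improvement is impossible, already in linear MDPs. A learner must pay either for the policy class or for the larger coefficient, and the cheaper of the two is the minimax rate. To our knowledge, this is the first lower bound in which the policy class is unavoidable although a low-dimensional value class is complete for all policies.

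The reason is that a policy also serves as a statistical test. Its operator can expose a difference between two next-state distributions, and this can shrink its version space. Deciding whether such a policy exists is a hard testing problem, even when the learner's only useful decision is a single bit.

## 2 Preliminaries

**Markov decision processes.** We consider finite discounted MDPs with initial state $s_0$, rewards in $[0,1]$ and $V_{\max}=1/(1-\gamma)$. We write $J(\pi)$ for the expected return and $d_\pi$ for the normalized discounted occupancy. The Bellman operator of a stationary policy is $(\mathcal T^\pi f)(s,a)=R(s,a)+\gamma\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\pi)$, where $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$.

**Offline RL.** The dataset $\mathcal D$ holds $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. In our lower bounds the learner knows $\mu$, $\mathcal F$ and $\Pi$. It may randomize and may return any history-dependent policy $\hat\pi$.

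**Function approximation.** A *simplex MDP* of dimension $d$ is a linear MDP (Jin et al., 2020) whose features $\phi(s,a)$ are probability vectors on $d$ latent types. Type $z$ has a reward $r_z\in[0,1]$ and a next-state law $P_z$, and

$$R(s,a)=\sum_z\phi_z(s,a)r_z,\qquad P(\cdot|s,a)=\sum_z\phi_z(s,a)P_z .$$

Its value class is $\mathcal F_\phi=\{\langle\phi,\theta\rangle:\theta\in[0,V_{\max}]^d\}$. If $f$ takes values in $[0,V_{\max}]$, then $\mathcal T^\pi f$ has parameter $r_z+\gamma\mathbb E_{P_z}f(s',\pi)\in[0,V_{\max}]$. Realizability and completeness therefore hold exactly, for every policy. When each basis vector $e_z$ occurs as a feature, $\mathcal F_\phi$ is the linear class in Definition 2 of Xie et al., with radius $\sqrt d\,V_{\max}$.

**Distribution shift.** Following Xie et al., let $\mathscr C(\nu;\mu,\mathcal F,\pi')$ be the least $K\in[0,\infty]$ such that $\|f-\mathcal T^{\pi'}f\|_{2,\nu}^2\le K\|f-\mathcal T^{\pi'}f\|_{2,\mu}^2$ for all $f\in\mathcal F$. For a comparator $\pi$, define

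$$C_\pi=\mathscr C(d_\pi;\mu,\mathcal F,\pi),\qquad \bar C_\pi=\sup_{\pi'}\mathscr C(d_\pi;\mu,\mathcal F,\pi').$$

Let $\kappa_\pi$ be the least $K$ with $\mathbb E_{d_\pi}[\phi\phi^\top]\preceq K\,\mathbb E_\mu[\phi\phi^\top]$. For $\mathcal F_\phi$ we have $C_\pi\le\bar C_\pi\le\kappa_\pi$. In one case the operator is indeed irrelevant.

**Proposition 1.** *In a simplex MDP with class $\mathcal F_\phi$, suppose $0<r_z+\gamma\mathbb E_{P_z}Q^\pi(s',\pi)<V_{\max}$ for every $z$. Then $C_\pi=\bar C_\pi=\kappa_\pi$.*

A separation must therefore use types that lead to sure success or failure, or a different value class. We give one construction of each kind.

## 3 Information-Theoretic Limits of Bellman-consistent Pessimism

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, with $\mathcal X$ finite, have VC dimension at least $km$. Split a shattered set into blocks $X_1,\dots,X_k$ of size $m$.

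**Our construction.** The actions are $\pm1$. The states are:

- $s_0$, a good state $g$ and a bad state $\bot$;
- *labelled states* $(x,y)\in\mathcal X\times\{\pm1\}$;
- for each block $j$, a choice state $c_j$, a waiting state $w_j$, and probes $o_j^+,o_j^-,o_j^\circ$;
- for each type $z$, an unreachable state with feature $e_z$.

There are $d=4k+3$ types: $S,G,B$, and $W_j,N_j,j^+,j^-$ for each block. Fix $\alpha\in(0,\frac14]$, $\beta\in[0,1]$ and $q\in(0,1-\gamma]$, and put

$$\bar e_j=\frac{e_{j^+}+e_{j^-}}2,\qquad \Gamma=\frac{q}{1-\gamma(1-q)},\qquad \lambda=\gamma\Gamma\Big(\frac1{2V_{\max}}+\frac\gamma4\Big).$$

The features are as follows. Where no action is shown, both actions have the same feature.

| State or pair | Feature |
|---|---|
| $s_0$, $g$, $\bot$ | $e_S$, $e_G$, $e_B$, respectively |
| $((x,y),a)$ | $e_G$ if $a=y$, otherwise $e_B$ |
| $(c_j,+1)$, "enter" | $e_{W_j}$ |
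| $(c_j,-1)$, "decline" | $\lambda e_G+(1-\lambda)e_B$ |
| $w_j$ | $(1-q)e_{W_j}+q\bar e_j$ |
| $o_j^\pm$ | $(1-\alpha)e_{N_j}+\alpha e_{j^\pm}$ |
| $o_j^\circ$ | $(1-\beta)[(1-\alpha)e_{N_j}+\alpha\bar e_j]+\beta\bar e_j$ |

Types $G$ and $j^+$ have reward one, and all others have reward zero. Type $S$ leads to a uniformly random $c_j$. Types $G$, $B$ and $W_j$ lead to $g$, $\bot$ and $w_j$.

The only unknown in block $j$ is a vector $u\in\mathbb R^{X_j}$ with $\alpha\|u\|_\infty\le\frac14$. We use normalized norms, $\|u\|_p^p=\frac1m\sum_x|u_x|^p$. Every block is either *separated*, meaning $\|u\|_1=1$, or *overlapping*, meaning $\|u\|_1\le\frac18$.

Let $\rho_j$ put mass $\frac12$ on $\bot$ and spread the rest uniformly over $X_j\times\{\pm1\}$. With $\bar P_j=(P_{j^+}+P_{j^-})/2$, define

$$P_{j^\pm}(x,y)=\frac{\max\{\pm yu_x,0\}}{m}\ \ (x\in X_j),\qquad P_{j^\pm}(\bot)=1-\|u\|_1,\qquad P_{N_j}=\frac{\rho_j-\alpha\bar P_j}{1-\alpha}.$$

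These are probability distributions, since $\alpha\bar P_j(x,y)=\alpha|u_x|/(2m)\le1/(4m)$ and $\alpha\bar P_j(\bot)\le\frac12$. The probes have next-state laws

$$P((x,y)\,|\,o_j^\pm)=\frac{1\pm2\alpha yu_x}{4m},\qquad P(\bot\,|\,o_j^\pm)=\frac12,\qquad P(\cdot\,|\,o_j^\circ)=(1-\beta)\rho_j+\beta\bar P_j. \tag{1}$$

The data always use action $+1$. The distribution $\mu$ gives mass $1/7$ to each of $s_0,g,\bot$, and mass $1/(7k)$ to each $c_j$ and each probe.

The policy class $\Pi_{\mathcal H}$ consists of the $2^k|\mathcal H|$ policies that play $h(x)$ at $(x,y)$ for some $h\in\mathcal H$, make a deterministic choice at each $c_j$, and play $+1$ elsewhere.

**Theoretical analysis.** Throughout, $\ell=\lceil\log_2m\rceil+3$, and $c>0$ denotes an absolute constant.

**Theorem 1.** *Let $\gamma\in[\frac12,1)$, $25\le C\le\bar C$ and $n\ge3km\ell$, and let $\mathcal H$ be any class of VC dimension at least $km$. There is a family of simplex MDPs of dimension $4k+3$, sharing $\phi$, $R$ and $\mu$, with the following properties for $\mathcal F=\mathcal F_\phi$.*

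1. *Each member has a designated comparator $\pi\in\Pi_{\mathcal H}$ with $C_\pi\le C$.*
2. *In each member, every policy $\pi'$ has $\bar C_{\pi'}\le\kappa_{\pi'}\le\bar C$.*
3. *For every learner, some member satisfies*

$$\mathbb E[J(\pi)-J(\hat\pi)]\ge cV_{\max}\min\left\{1,\ \frac1{1-\gamma}\sqrt{\frac{\min\{Ckm,\ \bar Ck\}}{n\ell}}\right\}.$$

**The bound is attained.** The matching upper bound combines the two arguments of Xie et al. Its softmax half is the argument also used by Zanette et al. (2021).

**Proposition 2.** *Let $\mathcal F=\{\langle\phi,\theta\rangle:\theta\in\Theta\}$, where $\phi(s,a)\in[0,1]^d$ and $\Theta\subseteq[0,V_{\max}]^d$ is compact. Suppose $\mathcal F$ is realizable and complete for all policies. Let $\Pi$ be finite and $\iota=\log(2nd|\mathcal A|/\delta)$. One algorithm ensures, with probability $1-\delta$ and for all $\pi\in\Pi$,*

$$J(\pi)-J(\hat\pi)\le O\left(\frac{V_{\max}}{1-\gamma}\sqrt{\frac{\min\{(1+C_\pi)(d\iota+\log|\Pi|),\ (1+\bar C_\pi)d\iota\}}{n}}\right).$$

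If $\mathcal H$ has VC dimension $D\ge k$, take $m=\lfloor D/k\rfloor$. Sauer's lemma gives $\log|\Pi_{\mathcal H}|\le k+D\log(e|\mathcal X|/D)$. The two bounds then agree in $C$, $\bar C$, $D$, $d$, $\gamma$ and $n$ simultaneously, up to factors logarithmic in $n$, $d$ and $|\mathcal X|$.

In particular, once $D$ exceeds $d\bar C/C$, knowing that $C_\pi\le C$ improves the minimax rate by at most logarithmic factors.

**Competing with every covered policy.** Without a policy class, the number of states returns.

**Corollary 1.** *Let $\gamma=\frac12$, let $S$ be sufficiently large, and let $\epsilon\le c/\log S$. Suppose a learner has expected regret at most $\epsilon$ against every deterministic $\pi$ with $C_\pi\le25$, in every seven-dimensional simplex MDP with two actions and at most $S$ states. Then $n=\Omega(S/(\epsilon^2\log S))$.*

Up to logarithms, this is the cost of applying Proposition 2 to all $2^S$ deterministic policies.

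**Comparison with earlier constructions.** Hiding the relevant transitions among irrelevant ones follows Foster et al. (2022) and Xi and Xie (2026). The latter already show that the factor $1/(1-\gamma)$ is necessary under completeness. Our construction also uses the fact that nonnegativity can identify two distributions from contaminated mixtures of them, as in the label-noise work of Scott et al. (2013). The new point is that the comparator's Bellman operator performs this identification, while a learner cannot afford to.

*Proof sketch of Theorem 1.* The value of entering depends on $\theta_{j^+}+\theta_{j^-}$. The probes $o_j^\pm$ reveal only $\theta_{j^+}-\theta_{j^-}$.

1. In a separated block, the classifier $h=\operatorname{sign}u$ is always right after type $j^+$ and always wrong after type $j^-$. Its Bellman equations force $\theta_{j^+}-\theta_{j^-}=V_{\max}$.
2. Two numbers in $[0,V_{\max}]$ with this difference are both determined. A stable version of this observation bounds $C_\pi$.
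3. Entering is necessary in a separated block and harmful in an overlapping one. The learner must therefore test $\|u\|_1=1$ against $\|u\|_1\le\frac18$, which moment matching shows to be hard.

Appendices A and B.1 give the full proof.

### 3.1 Results for an Optimal Comparator

The comparator in Theorem 1 is suboptimal, and its coverage relies on a range constraint being tight. Neither is needed if the learner must choose between two representations. A union of linear classes is still complete for all policies when one of its feature maps is correct (see Jiang and Xie, 2025).

**Theorem 2.** *Let $\gamma\in[\frac12,1)$, $C\ge200$ and $n\ge3m\ell$, and let $\mathcal H$ have VC dimension at least $m$. There are seven-dimensional feature maps $\phi^0,\phi^1$, a distribution $\mu$, a class $\Pi$ of size at most $2|\mathcal H|+1$, and a family of MDPs, each a simplex MDP for $\phi^0$ or $\phi^1$, with the following properties for $\mathcal F=\mathcal F_{\phi^0}\cup\mathcal F_{\phi^1}$.*

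1. *Each member has a policy $\pi^\star\in\Pi$ that is optimal at every state and has $C_{\pi^\star}\le C$.*
2. *For every learner, some member satisfies*

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge cV_{\max}\min\left\{1,\ \frac1{1-\gamma}\sqrt{\frac{Cm}{n\ell}}\right\}.$$

Proposition 2 applies with $d=14$ after concatenating the features. It matches this bound up to logarithms, and it shows that bounding $\bar C_{\pi^\star}$ instead would remove the dependence on $m$. Xie et al. state one corollary on competing with the optimal policy for each of their algorithms. The coverage conditions of these corollaries thus differ in an essential way.

In the proof (Appendix B.3), $\pi^\star$ breaks ties at the labelled states so that its operator refutes the wrong feature map.

## 4 Practical Algorithms: A Computational Barrier

Suppose that $\log|\Pi|$ is small, so that the statistical price is affordable. One may still hope for an efficient algorithm with the comparator's coefficient. Li et al. (2026) rule out a family of local actor updates for standalone policy classes. The next result applies to all efficient learners.

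We use the decisional *learning parity with noise* (LPN) assumption, variants of which Golowich et al. (2024) used for online RL. Draw a uniformly random parity $h:\{0,1\}^p\to\{\pm1\}$. Each example has $x$ uniform, and $y=h(x)$ with probability $3/4$. The assumption is that no randomized polynomial-time algorithm distinguishes such examples from uniformly labelled ones with constant advantage.

**Theorem 3.** *Assume LPN. There are seven-dimensional simplex MDPs with $\gamma=\frac12$, known and efficiently computable features and rewards, a policy class of size $2^{p+1}$, and comparators in that class with $C_\pi\le35$, for which the following holds. No learner running in time $\mathrm{poly}(p)$ returns an efficiently executable policy with expected regret at most $1/336$ on all of them.*

By Proposition 2, $\tilde O(p)$ samples suffice on these instances. The loss minimization step of PSPI has a constant number of variables here, so grid search solves it to inverse-polynomial accuracy in polynomial time. Access to such an oracle therefore cannot close the gap. The proof is in Appendix C.

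## 5 Conclusions

The two guarantees of Bellman-consistent pessimism cannot be merged. In linear MDPs, the best a learner can do is to take the better of the comparator's coefficient with the policy class and the all-operator coefficient without it. Under LPN, the first option is also unavailable to efficient learners in general.

Our upper and lower bounds differ by logarithmic factors. The data distribution is allowed by the model of Xie et al., but it is not the occupancy of a behavior policy, and we leave the sharp rate for trajectory data open. The separation concerns Bellman-error coverage specifically, since a bounded density ratio controls both coefficients at once.

# Appendix

## A Testing Whether a Block Is Separated

This is a tolerant testing problem, whose $m/\log m$ scaling is known (Valiant and Valiant, 2011; Canonne et al., 2022). We follow the moment-matching method of Cai and Low (2011) and Wu and Yang (2016). We give a full proof because we need $\|u\|_1=1$ exactly and must account for the third probe.

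**Lemma A.1.** *Let $U=400\ell$. There are symmetric random variables $\xi_0,\xi_1\in[-U,U]$ whose moments agree up to order $2\ell$, such that $|\xi_1|\ge1$ always, $\mathbb E|\xi_0|\le\frac1{100}$, and $\mathbb E\xi_0^2=\mathbb E\xi_1^2\le\sqrt{2\ell}$.*

*Proof.* For $i\in[\ell]$, let $t_i=\sin^2\frac{(2i-1)\pi}{4\ell}$. Then $t_i\ge(\frac{2i-1}{2\ell})^2$, so $\sum_i1/t_i\le5\ell^2$.

Let $L_i$ be the $i$-th Lagrange basis polynomial for these nodes, evaluated at $\tau=U^{-2}$. The points $1-2t_i$ are the zeros of the Chebyshev polynomial $T_\ell$. Discrete orthogonality gives

$$L_i=\frac1\ell\Big(1+2\sum_{r=1}^{\ell-1}T_r(1-2t_i)T_r(1-2\tau)\Big),\qquad \sum_iL_i^2=\frac1\ell\Big(1+2\sum_{r=1}^{\ell-1}T_r(1-2\tau)^2\Big)\le2 .$$

Put $a_i=U\sqrt{t_i}\in[200,U]$ and $\eta_i=L_i/a_i^2$. Interpolation is exact in degree below $\ell$, so

$$\sum_i\eta_ia_i^{2r}=\sum_iL_i(t_i/\tau)^{r-1}=1\qquad(1\le r\le\ell). \tag{2}$$

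By Cauchy–Schwarz, $\sum_i|\eta_i|a_i\le\sqrt{10}\,\ell/U\le\frac1{100}$.

Let $Z=1+\sum_{\eta_i<0}|\eta_i|$. Give $|\xi_1|$ mass $1/Z$ at $1$ and mass $|\eta_i|/Z$ at each $a_i$ with $\eta_i<0$. Give $|\xi_0|$ mass $\eta_i/Z$ at each $a_i$ with $\eta_i>0$, and its remaining mass at $0$. Attach independent uniform signs.

The odd moments vanish and the even moments agree by (2). Finally, $\mathbb E|\xi_0|\le\sum_i|\eta_i|a_i\le\frac1{100}$ and $\mathbb E\xi_0^2\le\sum_i|L_i|\le\sqrt{2\ell}$. ∎

**Lemma A.2.** *Suppose $n\ge3km\ell$, and let*

$$\alpha=10^{-3}\sqrt{\frac{km}{n\ell}},\qquad 0\le\beta\le10^{-3}\sqrt{\frac{k}{n\ell}}. \tag{3}$$

*There are two priors on the vector $u$ of a block, one on separated vectors and one on overlapping vectors, both satisfying $\alpha\|u\|_\infty\le\frac14$. For any fixed values of the other blocks, the two induced laws of $\mathcal D$ are within total variation $\frac16$.*

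*Proof.* Let $M=\mathbb E|\xi_1|\ge1$. Under prior $i\in\{0,1\}$, draw $\xi\in\mathbb R^m$ with independent coordinates distributed as $\xi_i$, and set $v=\xi/M$.

- Under prior 1, take $u=\xi/\|\xi\|_1$.
- Under prior 0, take $u=v$ if $\|v\|_1\le\frac18$, and $u=0$ otherwise.

In both cases $|u_x|,|v_x|\le|\xi_x|\le U$. Also $\alpha U=0.4\sqrt{km\ell/n}\le\frac14$.

Let $\mathbb P_u$ be the law of $\mathcal D$. Let $\mathbb Q_u$ be the law obtained by replacing $P(\cdot|o_j^\circ)$ with $\rho_j$. Formula (1) defines $\mathbb Q_v$ as well.

*Step 1: the third probe.* We have $\chi^2(P(\cdot|o_j^\circ)\,\|\,\rho_j)\le\beta^2(2\|u\|_2^2+2)$, whose prior mean is at most $3\ell\beta^2$. The inequality $\mathrm{KL}\le\chi^2$, followed by Pinsker's and Jensen's inequalities, gives under either prior

$$\mathbb E\,\mathrm{TV}(\mathbb P_u,\mathbb Q_u)\le\sqrt{\frac{3n\ell\beta^2}{14k}}\le10^{-3}.$$

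*Step 2: replacing $u$ by $v$.* Under prior 0, Markov's inequality gives $\Pr(u\ne v)\le0.08$.

Under prior 1, each probe $o_j^\pm$ has $\chi^2$-divergence at most $4\alpha^2\|u-v\|_2^2$ between its laws for $u$ and $v$. Hence $\mathrm{TV}(\mathbb Q_u,\mathbb Q_v)\le\alpha\sqrt{n/k}\,\|u-v\|_2$.

Since $\|\xi\|_1\ge1$ and $M\ge1$, we have $\|u-v\|_2\le\|\xi\|_2\,\big|\|\xi\|_1-M\big|$. By Cauchy–Schwarz its mean is at most $\mathbb E\xi_1^2/\sqrt m\le\sqrt{2\ell/m}$. Thus $\mathbb E\,\mathrm{TV}(\mathbb Q_u,\mathbb Q_v)\le2\cdot10^{-3}$.

*Step 3: moment matching.* Under $\mathbb Q_v$, condition on the whole dataset except the labels $y$ emitted by $o_j^\pm$. What we condition on is independent of $v$. Flip the labels emitted by $o_j^-$.

Each $x\in X_j$ now carries $n_x$ labels, which given $v$ are independent with mean $2\alpha v_x$. Here $n_x\sim\mathrm{Bin}(n,\frac1{7km})$. Under prior $i$, their density relative to uniform signs is

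$$\sum_{I\subseteq[n_x]}\mathbb E_i\big[(2\alpha v_x)^{|I|}\big]\prod_{t\in I}y_t .$$

The coefficients for the two priors agree when $|I|\le2\ell$. Otherwise they differ by at most $(2\alpha U)^{|I|}$.

Apply Parseval's identity, Jensen's inequality and $\mathbb E\binom{n_x}{r}\le(\frac n{7km})^r/r!$. The expected total variation at $x$ is at most

$$\frac12\Big(\sum_{r>2\ell}\frac{\Lambda^r}{r!}\Big)^{1/2},\qquad \Lambda=\frac{n(2\alpha U)^2}{7km}\le\frac\ell{10}.$$

For $r>2\ell$ we have $\Lambda^r/r!\le(e\Lambda/r)^r\le4^{-r}$, so this is at most $4^{-\ell}/2$. Different points $x$ are conditionally independent, so together they contribute at most $m4^{-\ell}/2\le\frac1{128}$.

The three steps sum to at most $0.002+0.082+\frac1{128}<\frac16$. ∎

## B Detailed Proofs in Section 3

### B.1 The Lower Bound for Linear MDPs

The designated comparator $\pi$ enters exactly the separated blocks. It uses some $h\in\mathcal H$ with $h(x)=\operatorname{sign}u_x$ whenever $x$ lies in a separated block and $u_x\ne0$. Such an $h$ exists by shattering.

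**Lemma B.1 (Coverage).** *The comparator has $C_\pi\le21+\frac72q^2/\alpha^2$. If $\beta>0$, every policy $\pi'$ has $\kappa_{\pi'}\le14+\frac{21}2q^2/\beta^2$.*

*Proof.* For $\zeta\in\mathbb R^d$, let $b=\langle\phi,\zeta\rangle$ and $\bar\zeta_j=(\zeta_{j^+}+\zeta_{j^-})/2$. Put

$$A=\zeta_S^2+\zeta_G^2+\zeta_B^2,\qquad E_j=\zeta_{W_j}^2+b(o_j^+)^2+b(o_j^-)^2+b(o_j^\circ)^2 .$$

Then $7\|b\|_{2,\mu}^2=A+\frac1k\sum_jE_j$ and $|b(w_j)|\le|\zeta_{W_j}|+q|\bar\zeta_j|$.

Every policy puts occupancy at most $1/k$ on $\{c_j,w_j\}$. We have $b(c_j,+1)^2\le E_j$, and $b^2\le A$ at every reachable pair other than the pairs $(c_j,+1)$ and those at the states $w_j$. Hence, for $K\ge1$,

$$b(w_j)^2\le K(A+E_j)\ \text{ at each } w_j \text{ visited by }\pi'\quad\Longrightarrow\quad\|b\|_{2,d_{\pi'}}^2\le7(1+K)\|b\|_{2,\mu}^2. \tag{4}$$

*Arbitrary $\zeta$.* The features give $\beta\bar\zeta_j=b(o_j^\circ)-\frac{1-\beta}2\big(b(o_j^+)+b(o_j^-)\big)$. By Cauchy–Schwarz, (4) applies with $K=1+\frac32q^2/\beta^2$. This bounds $\kappa_{\pi'}$.

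*Bellman errors of the comparator.* Let $f=\langle\phi,\theta\rangle\in\mathcal F_\phi$ and $\zeta_z=\theta_z-r_z-\gamma\mathbb E_{P_z}f(s',\pi)$, so that $b=f-\mathcal T^\pi f$. In particular,

$$\zeta_G=-(1-\gamma)(V_{\max}-\theta_G),\qquad \zeta_B=(1-\gamma)\theta_B. \tag{5}$$

In a separated block, $f(s',\pi)$ equals $\theta_G$ on the support of $P_{j^+}$ and $\theta_B$ on the support of $P_{j^-}$. Since $\theta_{j^+}\le V_{\max}$ and $\theta_{j^-}\ge0$,

$$\zeta_{j^+}\le\gamma(V_{\max}-\theta_G)\le\frac{|\zeta_G|}{1-\gamma},\qquad \zeta_{j^-}\ge-\gamma\theta_B\ge-\frac{|\zeta_B|}{1-\gamma}.$$

Let $\Delta_j=\zeta_{j^+}-\zeta_{j^-}=(b(o_j^+)-b(o_j^-))/\alpha$. We have $\bar\zeta_j=\zeta_{j^+}-\Delta_j/2=\zeta_{j^-}+\Delta_j/2$. The two one-sided bounds therefore combine into

$$|\bar\zeta_j|\le\frac{\max\{|\zeta_G|,|\zeta_B|\}}{1-\gamma}+\frac{|\Delta_j|}2 .$$

Using $q\le1-\gamma$, we obtain

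$$|b(w_j)|\le|\zeta_{W_j}|+\max\{|\zeta_G|,|\zeta_B|\}+\frac q{2\alpha}\big(|b(o_j^+)|+|b(o_j^-)|\big).$$

The comparator visits $w_j$ only in separated blocks. By Cauchy–Schwarz, (4) applies to it with $K=2+q^2/(2\alpha^2)$. ∎

**Lemma B.2 (Regret).** *Let $\omega=\gamma^3\Gamma V_{\max}$. If $\hat\pi$ enters with probability $p_j$ on reaching $c_j$, then*

$$J(\pi)-J(\hat\pi)\ge\frac\omega k\Big[\sum_{j\text{ separated}}\frac{1-3p_j}4+\sum_{j\text{ overlapping}}\frac{p_j}8\Big].$$

*Proof.* Each step at $w_j$ pays $q/2$, and with probability $q$ the next state is drawn from $\bar P_j$. This law has mass $\|u\|_1$ on labelled states and the rest on $\bot$. Hence the value of entering is at most $\gamma\Gamma(\frac12+\gamma\|u\|_1V_{\max})$ for any policy.

In a separated block, the comparator obtains exactly $\gamma\Gamma(\frac12+\frac\gamma2V_{\max})$. Declining gives $\lambda V_{\max}=\gamma\Gamma(\frac12+\frac\gamma4V_{\max})$.

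Subtract the value of declining and discount once more for the step from $s_0$. In a separated block the comparator gains $\omega/4$, while $\hat\pi$ gains at most $3\omega p_j/4$. In an overlapping block the comparator gains zero, while $\hat\pi$ loses at least $\omega p_j/8$. Averaging over $j$ finishes the proof. ∎

*Proof of Theorem 1.* Take $\alpha$ and the largest $\beta$ allowed by (3), and set

$$q=\min\{1-\gamma,\ \alpha\sqrt C/5,\ \beta\sqrt{\bar C}/5\}.$$

Lemma B.1 gives $C_\pi\le21+0.14C\le C$ and $\kappa_{\pi'}\le14+0.42\bar C\le\bar C$.

Independently for each block, use the separated prior of Lemma A.2 with probability $\frac17$ and the overlapping prior otherwise. Let $p_j^1$ and $p_j^0$ be the conditional means of $p_j$ in these two cases. Lemma A.2 gives $p_j^1-p_j^0\le\frac16$. By Lemma B.2, the Bayes regret is at least

$$\frac\omega k\sum_j\Big[\frac17\cdot\frac{1-3p_j^1}4+\frac67\cdot\frac{p_j^0}8\Big]=\frac\omega{28k}\sum_j\big[1-3(p_j^1-p_j^0)\big]\ge\frac\omega{56}. \tag{6}$$

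Since $q\le1-\gamma$, we have $\Gamma\ge q/(2(1-\gamma))$, and so $\omega\ge qV_{\max}/(16(1-\gamma))$. Substituting $q$ proves the theorem. ∎

*Proof of Corollary 1.* Take $k=1$, $\mathcal H=\{\pm1\}^{[m]}$, $C=25$ and $\bar C=25m$. The construction has $2m+15$ states, so choose $m=\lfloor(S-15)/2\rfloor$.

For $n\ge3m\ell$, Theorem 1 gives $\epsilon=\Omega(\sqrt{m/(n\ell)})$, which is the claim. A learner using fewer samples can be run on $3m\ell$ samples by discarding the rest. Its regret is therefore $\Omega(1/\ell)$, which exceeds $\epsilon$ if the constant in the corollary is small enough. ∎

### B.2 Proofs of the Propositions

*Proof of Proposition 1.* Let $K^\pi$ be the stochastic matrix with rows $\mathbb E_{P_z}\phi(s',\pi)^\top$, and let $\theta^\pi=(I-\gamma K^\pi)^{-1}r$. By assumption, $\theta^\pi$ is interior to $[0,V_{\max}]^d$.

The Bellman error of $\langle\phi,\theta\rangle$ has parameter $(I-\gamma K^\pi)(\theta-\theta^\pi)$. The matrix is invertible, so these parameters fill a neighborhood of zero. By homogeneity $C_\pi=\kappa_\pi$, and $\bar C_\pi$ lies between them. ∎

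For Proposition 2, define

$$\mathcal L(f',f,\pi)=\frac1n\sum_{\mathcal D}\big(f'(s,a)-r-\gamma f(s',\pi)\big)^2,\qquad \mathcal E(f,\pi)=\mathcal L(f,f,\pi)-\min_{f'\in\mathcal F}\mathcal L(f',f,\pi).$$

We use two published facts.

**(F1)** (Xie et al., 2021, Appendix A; with covering numbers, Cheng et al., 2022, Appendix B.) Suppose $\mathcal F$ is realizable and complete for $\Pi'$. Let $\mathcal N$ be the product of the $V_{\max}/n$-covering number of $\mathcal F$ in the sup norm and the $1/n$-covering number of $\Pi'$ in the metric $\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. For a threshold $\varepsilon$ equal to an absolute constant times $V_{\max}^2\log(2\mathcal N/\delta)/n$, the following holds with probability $1-\delta/2$. For all $\pi'\in\Pi'$, we have $\mathcal E(Q^{\pi'},\pi')\le\varepsilon$, and every $f\in\mathcal F$ with $\mathcal E(f,\pi')\le\varepsilon$ has $\|f-\mathcal T^{\pi'}f\|_{2,\mu}^2=O(\varepsilon)$.

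**(F2)** (Xie et al., 2021, Appendix C.1.) Let $\pi_1$ be uniform and $\pi_{t+1}\propto\pi_te^{\eta f_t}$, where $f_t\in[0,V_{\max}]$ and $\eta=\sqrt{\log|\mathcal A|/(2V_{\max}^2T)}$. Then $\sum_{t\le T}[f_t(s,\pi)-f_t(s,\pi_t)]\le2V_{\max}\sqrt{2T\log|\mathcal A|}$ for all $s$ and $\pi$.

*Proof of Proposition 2.* Let $T=n\lceil\log|\mathcal A|\rceil$ and $\Pi_1=\Pi$. Let $\Pi_2$ consist of the policies proportional to $\exp\langle\phi,v\rangle$ with $\|v\|_\infty\le\sqrt{T\log|\mathcal A|}$. Gridding the parameters shows that (F1) holds with thresholds

$$\varepsilon_1=O\big(V_{\max}^2(d\iota+\log|\Pi|)/n\big),\qquad \varepsilon_2=O\big(V_{\max}^2d\iota/n\big).$$

Define $\underline J_i(\pi')=\min\{f(s_0,\pi'):f\in\mathcal F,\ \mathcal E(f,\pi')\le\varepsilon_i\}$. Return a policy that maximizes this, to within $V_{\max}/n$, over $i\in\{1,2\}$ and $\pi'\in\Pi_i$. On the events of (F1), $J(\hat\pi)\ge\underline J_i(\pi')-V_{\max}/n$ for every such pair.

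For any $f$ and $\pi'$, telescoping along the trajectory of $\pi$ gives

$$(1-\gamma)\big(J(\pi)-f(s_0,\pi')\big)=\mathbb E_{d_\pi}\big[f(s,\pi)-f(s,\pi')\big]+\mathbb E_{d_\pi}\big[\mathcal T^{\pi'}f-f\big].$$

First take $\pi'=\pi$, with $f$ attaining $\underline J_1(\pi)$. The right side is $O(\sqrt{C_\pi\varepsilon_1})$.

Next run (F2), with $f_t$ attaining $\underline J_2(\pi_t)$. The iterates lie in $\Pi_2$, because $\eta TV_{\max}\le\sqrt{T\log|\mathcal A|}$. The right side, averaged over $t$, is $O(V_{\max}/\sqrt n+\sqrt{\bar C_\pi\varepsilon_2})$. The returned policy satisfies both bounds. ∎

### B.3 The Lower Bound for an Optimal Comparator

*Proof of Theorem 2.* Use the construction with $k=1$, $\beta=0$ and $\alpha$ as in (3), dropping the block index. Set $q=\min\{1-\gamma,\alpha\sqrt C/50\}$. Reset $\lambda=\gamma\Gamma/2$, and let $G$ be the only rewarded type. The two maps differ from the table as follows.

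- In $\phi^1$, state $w$ has feature $(1-q)e_W+qe_G$, and both actions at every labelled state have feature $e_G$.
- In $\phi^0$, state $w$ has feature $(1-q)e_W+qe_B$, and the probes use $\alpha/8$ in place of $\alpha$.

For a separated $u$, use $\phi^1$ and the laws built from $(\alpha,u)$. For an overlapping $u$, use $\phi^0$ and the laws built from $(\alpha/8,8u)$, which are valid because $\|8u\|_1\le1$. In both cases the probes obey (1), and the rewards on the support of $\mu$ agree. Lemma A.2 therefore applies.

*Optimal policies and regret.* Declining has value $\gamma\Gamma V_{\max}/2$. Entering has value $\gamma\Gamma V_{\max}$ under $\phi^1$ and zero under $\phi^0$.

Under $\phi^1$, let $\pi^\star$ enter and use some $h$ agreeing with $\operatorname{sign}u$. Under $\phi^0$, let $\pi^\star$ decline and play $y$ at $(x,y)$. Add this last policy to $\Pi_{\mathcal H}$ to form $\Pi$. In each case $\pi^\star$ is optimal at every state.

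With equal weights on the two priors, the Bayes regret is at least $\frac14\gamma^2\Gamma V_{\max}(1-\frac16)$. Since $\Gamma\ge q/(2(1-\gamma))$, this has the claimed order.

*Coverage.* Let $f=\langle\phi^i,\theta\rangle\in\mathcal F$ and $b=f-\mathcal T^{\pi^\star}f$. Each of the seven pairs in the support of $\mu$ has $b^2\le7\|b\|_{2,\mu}^2$. The same holds at $(c,-1)$, because $b(c,-1)=\lambda b(g)+(1-\lambda)b(\bot)$.

The only other state that $\pi^\star$ visits is $w$, and it does so only when the true map is $\phi^1$. In that case

$$b(w)=(1-q)\,b(c,+1)+q\,b(g)-\mathbf 1\{i=0\}\,q(\theta_G-\theta_B).$$

The last term is at most $qV_{\max}$ in absolute value. For $i=0$ we bound $qV_{\max}$ in two cases.

- Suppose $\theta_G-\theta_B<V_{\max}/2$. As in (5), $b(\bot)-b(g)=(1-\gamma)(V_{\max}-\theta_G+\theta_B)\ge qV_{\max}/2$.
- Suppose $\theta_G-\theta_B\ge V_{\max}/2$. The backups $\mathcal T^{\pi^\star}f$ at $o^+$ and $o^-$ differ by $\gamma\alpha(\theta_G-\theta_B)\ge\alpha V_{\max}/4$, whereas $|f(o^+)-f(o^-)|\le\alpha V_{\max}/8$. Hence $|b(o^+)-b(o^-)|\ge\alpha V_{\max}/8$.

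In every case,

$$|b(w)|\le|b(c,+1)|+3|b(g)|+2|b(\bot)|+\frac{8q}\alpha\big(|b(o^+)|+|b(o^-)|\big).$$

Cauchy–Schwarz gives $C_{\pi^\star}\le7(14+128q^2/\alpha^2)\le98+0.36C\le C$. ∎

## C Detailed Proofs in Section 4

*Proof of Theorem 3.* Use the construction of Section 3 with $k=1$, $X_1=\mathcal X=\{0,1\}^p$, and $\mathcal H$ the parities. Set $\alpha=\frac14$, $\beta=0$ and $q=\gamma=\frac12$. Let $u$ be either a parity, which is separated, or zero, which is overlapping.

Shattering was used only to find $h\in\mathcal H$ agreeing with $\operatorname{sign}u$, and here $h=u$ serves. Lemmas B.1 and B.2 therefore apply, with $C_\pi\le35$ and $\omega=\frac16$.

A source of examples $(x,y)$ lets us simulate $\mathcal D$ exactly. At each probe, emit $\bot$ with probability $\frac12$. Otherwise emit a fresh example $(x,y)$ at $o^+$, a fresh example with its label flipped at $o^-$, and a uniform labelled state at $o^\circ$. The remaining transitions on the support of $\mu$, and all rewards, are known. By (1), noisy examples of $h$ produce the data of $u=h$, and uniformly labelled examples produce the data of $u=0$.

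Run the learner, execute its policy up to the choice state, and report "parity" if it enters. Let $p^1$ and $p^0$ be the probabilities of this report under the two sources. If the expected regret is at most $1/336$ on every instance, Lemma B.2 and the identity in (6) give

$$\frac1{168}\big[1-3(p^1-p^0)\big]\le\frac1{336}.$$

Thus $p^1-p^0\ge\frac16$, which contradicts LPN. ∎
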